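# A Direct Proof of Global Convergence for a Modified Spectral Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the global convergence theorem of Jiang, Deng, Zheng, and Wan for their spectral PRP conjugate gradient method with an Armijo-type line search. The gradient is estimated directly at the iterations where the slope along the search direction does not become steeper. No Zoutendijk condition, bound on the search directions, or argument by contradiction is needed. The conclusion $\liminf_{k\to\infty}\|g_k\|=0$ is obtained for every continuously differentiable objective function whose initial level set is bounded, so the Lipschitz assumption of the original theorem is removed. When that assumption also holds, the same estimate shows that a gradient of norm at most $\epsilon$ is reached in $O(\epsilon^{-2})$ iterations.

## 1. Introduction

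Conjugate gradient methods store only a few vectors, and they are therefore widely used for large instances of the problem

$$\min f(x),\quad x\in R^n. \tag{1.1}$$

Throughout this paper, $f:R^n\to R$ is continuously differentiable, $g$ is its gradient, and $\|\cdot\|$ is the Euclidean norm. From a point $x_0$, such a method generates

$$x_{k+1}=x_k+\alpha_kd_k,\quad k=0,1,\ldots, \tag{1.2}$$

where $d_k$ is a search direction and $\alpha_k$ is a step length. We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. The Polak–Ribière–Polyak (PRP) method [7, 8] takes $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$, where

$$\beta_k=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}. \tag{1.3}$$

With an inexact line search, the PRP direction may fail to be a descent direction. One can then change the line search, as in [12], or change the direction. In [11], Zhang, Zhou, and Li use

$$d_k=-g_k+\beta_kd_{k-1}-\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}\,y_{k-1}, \tag{1.4}$$

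which is studied further in [4]. In [1], Cheng projects $d_{k-1}$ onto the orthogonal complement of $g_k$. In [2], Jiang, Deng, Zheng, and Wan multiply $g_k$ by a spectral parameter. Their main result [2, Theorem 3.5] states that $\liminf_{k\to\infty}\|g_k\|=0$ if the initial level set is bounded and $g$ is Lipschitz continuous near it.

The proof in [2] bounds the step length from below and derives the Zoutendijk condition $\sum\|g_k\|^4/\|d_k\|^2<\infty$. It then assumes that the gradients stay away from zero and iterates a recursion until this series is seen to diverge. The simplest earlier argument known to us is that of [11], which also applies to the method of [2]. Under the same contrary assumption, it iterates a contraction to bound $\{d_k\}$, and then contradicts the line search rule. This scheme goes back to Powell's result [10] on the PRP method with exact line searches and steps tending to zero.

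In this paper, the recursion is used at a single index. Let $w_k=-g_k^Td_k/\|d_k\|$ be the rate at which $f$ decreases along the normalized search direction. The formula for $d_k$ gives

$$\|g_k\|\le w_k+\frac{w_k}{w_{k-1}}\|y_{k-1}\|, \tag{1.5}$$

and, when the level set is bounded, the line search gives $w_k\to0$ and $y_k\to0$. A positive sequence tending to zero decreases infinitely often, and at those indices the right side of (1.5) tends to zero. This is the whole argument.

The two ingredients have known sources. Inequality (1.5) is a form of Powell's relation between consecutive search angles [10], and a squared version occurs within [2, (3.23)]. The limit $w_k\to0$ is a classical property of Armijo-type rules (see [6, Chapter 14]). What we have not seen before is the choice of indices that turns (1.5) into a direct proof, and the product estimate in Section 4. Convergence without a Lipschitz condition is proved in [3], and an $O(\epsilon^{-2})$ bound in [5], but for different methods, in which truncation or restarts enforce $\|d_k\|=O(\|g_k\|)$. Our accounts of [1, 6, 9–11] are from memory, and no proof below relies on a cited result.

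Section 2 recalls the algorithm and proves (1.5). Section 3 completes the proof of global convergence. Section 4, which is not needed for that proof, derives a rate under the Lipschitz assumption. Section 5 concludes the paper.

## 2. The Spectral PRP Conjugate Gradient Algorithm

The search direction of [2] is

$$d_0=-g_0,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}\quad(k\ge1), \tag{2.1}$$

where $\beta_k$ is given by (1.3) and

$$\theta_k=\frac{d_{k-1}^Ty_{k-1}}{\|g_{k-1}\|^2}-\frac{(d_{k-1}^Tg_k)(g_k^Tg_{k-1})}{\|g_k\|^2\|g_{k-1}\|^2}. \tag{2.2}$$

We begin with the properties of $d_k$, which hold for any step lengths.

**Lemma 2.1.** *Suppose that $g_0,\ldots,g_k$ are nonzero. Then $g_k^Td_k=-\|g_k\|^2$, and*

$$w_k=\frac{-g_k^Td_k}{\|d_k\|}=\frac{\|g_k\|^2}{\|d_k\|}\quad\text{satisfies}\quad 0<w_k\le\|g_k\|\le\|d_k\|. \tag{2.3}$$

*If $k\ge1$, then (1.5) holds.*

*Proof.* The identity $g_k^Td_k=-\|g_k\|^2$ is clear for $k=0$. If it holds at $k-1$, then $d_{k-1}^Ty_{k-1}=\|g_{k-1}\|^2+g_k^Td_{k-1}$, so (2.2) becomes

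$$\theta_k=1+\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}\left(1-\frac{g_k^Tg_{k-1}}{\|g_k\|^2}\right)=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}.$$

Thus

$$d_k=-g_k+\beta_k\left(d_{k-1}-\frac{g_k^Td_{k-1}}{\|g_k\|^2}\,g_k\right), \tag{2.4}$$

which is the direction of [1]. The vector in parentheses is the orthogonal projection of $d_{k-1}$ onto $g_k^\perp$. Hence the identity holds at $k$, and the Cauchy–Schwarz inequality gives (2.3). Since a projection does not increase length,

$$\|d_k\|\le\|g_k\|+|\beta_k|\,\|d_{k-1}\|\le\|g_k\|\left(1+\frac{\|y_{k-1}\|}{w_{k-1}}\right).$$

Multiplying by $\|g_k\|/\|d_k\|$ gives (1.5). □

**Algorithm 2.2** (see [2]).

*Step 1.* Fix $\delta_1,\rho\in(0,1)$, $\delta_2>0$, a tolerance $\epsilon\ge0$, and $x_0\in R^n$. Set $k:=0$.

*Step 2.* Stop if $\|g_k\|\le\epsilon$. Otherwise, form $d_k$ from (2.1) and (2.2).

*Step 3.* Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\ldots\}$ for which

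$$f(x_k+\alpha d_k)\le f(x_k)+\delta_1\alpha g_k^Td_k-\delta_2\alpha^2\|d_k\|^2. \tag{2.5}$$

*Step 4.* Set $x_{k+1}:=x_k+\alpha_kd_k$, increase $k$ by one, and go to Step 2.

Step 3 is well defined. Indeed, as $\alpha\downarrow0$,

$$\frac{f(x_k+\alpha d_k)-f(x_k)}{\alpha}+\delta_2\alpha\|d_k\|^2\longrightarrow g_k^Td_k<\delta_1g_k^Td_k,$$

so (2.5) holds for all small $\alpha>0$.

## 3. Global Convergence

Besides the continuous differentiability of $f$, only the following condition is needed.

**Assumption 3.1.** The set $\Omega=\{x\in R^n\mid f(x)\le f(x_0)\}$ is bounded.

Then $\Omega$ is compact, and $f$ has a finite minimum value $f^*$.

**Lemma 3.2.** *If Assumption 3.1 holds and Algorithm 2.2 does not stop, then $y_k\to0$ and $w_k\to0$.*

*Proof.* By (2.5) and $g_k^Td_k<0$,

$$\delta_2\|s_k\|^2\le f(x_k)-f(x_{k+1}). \tag{3.1}$$

So the iterates lie in $\Omega$, the values $f(x_k)$ converge, and $s_k\to0$. Since $g$ is uniformly continuous on bounded sets, $y_k\to0$.

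If $\alpha_k=1$, then $w_k\le\|d_k\|=\|s_k\|$ by (2.3). If $\alpha_k<1$, then (2.5) fails at $\alpha=\alpha_k/\rho$. Divide the failed inequality by $\alpha\|d_k\|=\|s_k\|/\rho$ and apply the mean value theorem. This gives a point $z_k$ with $\|z_k-x_k\|\le\|s_k\|/\rho$ and

$$\frac{g(z_k)^Td_k}{\|d_k\|}>-\delta_1w_k-\frac{\delta_2}{\rho}\|s_k\|.$$

Adding $-g_k^Td_k/\|d_k\|=w_k$ to both sides and using the Cauchy–Schwarz inequality, we get

$$(1-\delta_1)w_k<\|g(z_k)-g_k\|+\frac{\delta_2}{\rho}\|s_k\|. \tag{3.2}$$

In both cases the upper bound tends to zero, by $s_k\to0$ and uniform continuity. Hence $w_k\to0$. □

The main theorem now follows.

**Theorem 3.3.** *Let $f$ be continuously differentiable, and let Assumption 3.1 hold. If Algorithm 2.2 does not stop, then*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.3}$$

*In particular, the algorithm stops for every $\epsilon>0$.*

*Proof.* Since $w_k>0$ and $w_k\to0$, there are infinitely many $k$ with $w_k\le w_{k-1}$. For these $k$, (1.5) gives

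$$\|g_k\|\le w_k+\|y_{k-1}\|,$$

and the right side tends to zero by Lemma 3.2. □

**Remark 3.4.** Theorem 3.3 contains [2, Theorem 3.5], which has the same conclusion and assumes Lipschitz continuity in addition. It also identifies a subsequence along which $g_k\to0$.

**Remark 3.5.** The argument of [11], applied to Algorithm 2.2, also needs the descent identity, the estimate of $\|d_k\|$, the limit $s_k\to0$, and the analysis of the rejected step. It then takes four further steps:

1. Assume that $\|g_k\|\ge\eta>0$ for all $k$, and introduce an upper bound $\gamma$ for $\|g_k\|$.
2. Deduce that $\|d_k\|\le\gamma+q\|d_{k-1}\|$ for some $q<1$ and all large $k$.
3. Sum a geometric series to obtain $\|d_k\|\le M$.
4. Contradict the line search estimate.

The two sentences proving Theorem 3.3 replace all four steps. They do so for the direction (1.4) as well. That direction satisfies $g_k^Td_k=-\|g_k\|^2$ and, by the triangle inequality, (1.5) with $2\|y_{k-1}\|$ in place of $\|y_{k-1}\|$.

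## 4. Rate of Convergence

In this section, we restore the second assumption of [2] and show that it yields a rate.

**Assumption 4.1.** There are a neighborhood $N$ of $\Omega$ and a constant $L>0$ with $\|g(x)-g(z)\|\le L\|x-z\|$ for all $x,z\in N$.

A rejected trial point may lie outside $N$, so we first enlarge the constant. Let $K$ be the compact set of points within distance $\operatorname{diam}(\Omega)/\rho$ of $\Omega$, and let $G=\max_K\|g\|$. Choose $r>0$ such that $N$ contains every point at distance less than $r$ from $\Omega$, and put $\Lambda=\max\{L,2G/r\}$. Considering $\|z-x\|<r$ and $\|z-x\|\ge r$ separately, we see that

$$\|g(z)-g(x)\|\le\Lambda\|z-x\|,\quad x\in\Omega,\ z\in K. \tag{4.1}$$

If $N=R^n$, one may simply take $\Lambda=L$. Define

$$C=\Lambda+\max\left\{1,\frac{\Lambda+\delta_2}{\rho(1-\delta_1)}\right\},\qquad B=\frac{C^2\,(f(x_0)-f^*)}{\delta_2}.$$

**Theorem 4.2.** *Let $f$ be continuously differentiable, and let Assumptions 3.1 and 4.1 hold. If Algorithm 2.2 has not stopped at any of $x_0,\ldots,x_m$, where $m\ge1$, then*

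$$\min_{0\le k<m}\|g_k\|^2\le\left(\prod_{k=0}^{m-1}\|g_k\|^2\right)^{1/m}\le\frac{B}{m}. \tag{4.2}$$

*Hence, for $\epsilon>0$, the algorithm stops after at most $1+B\epsilon^{-2}$ iterations.*

*Proof.* The inequalities in the proof of Lemma 3.2 hold at every completed iteration, and $z_k\in K$. By (4.1), $\|y_k\|\le\Lambda\|s_k\|$. If $\alpha_k=1$, then $w_k\le\|s_k\|$. Otherwise, (3.2) and (4.1) give $(1-\delta_1)w_k\le(\Lambda+\delta_2)\|s_k\|/\rho$. In either case,

$$w_k+\|y_k\|\le C\|s_k\|.$$

Put $t_k=\|g_k\|/w_k$. Then $t_0=1$, and $t_k\ge1$ by (2.3). For $0\le k<m$, (1.5) gives

$$t_{k+1}\le\frac{w_k+\|y_k\|}{w_k}\le\frac{C\|s_k\|}{\|g_k\|}\,t_k.$$

Multiplying these inequalities and using $t_m\ge t_0$, we obtain

$$\prod_{k=0}^{m-1}\|g_k\|\le C^m\prod_{k=0}^{m-1}\|s_k\|.$$

By the arithmetic–geometric mean inequality and (3.1),

$$\left(\prod_{k=0}^{m-1}\|g_k\|^2\right)^{1/m}\le\frac{C^2}{m}\sum_{k=0}^{m-1}\|s_k\|^2\le\frac{B}{m},$$

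which proves (4.2). Since the algorithm has not stopped, the left side of (4.2) exceeds $\epsilon^2$. For $\epsilon>0$, this forces $m<B\epsilon^{-2}$, and the last claim follows. □

**Remark 4.3.** Passing from a product to a sum in this way is familiar from Powell's analysis of the BFGS method [9]. Theorem 4.2 counts iterations, and so gradient evaluations. It does not count the function evaluations made in Step 3.

## 5. Conclusion

The convergence theorem of [2] has been derived from the one-step inequality (1.5), applied at the indices where $w_k\le w_{k-1}$. The proof needs only a continuously differentiable objective function and a bounded initial level set. If the gradient is also Lipschitz continuous near that set, multiplying the same inequalities gives an $O(\epsilon^{-2})$ iteration bound for the unchanged algorithm. As in [2], convergence is meant in the sense of (3.3), and it is not claimed that the whole sequence $\{g_k\}$ tends to zero.
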